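# A curvature criterion for the convergence of physics-informed neural networks applied to interface problems at critical contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhu, Tang and Lu proved that minimizers of a gradient-enhanced, Lipschitz regularized loss converge in piecewise $H^2$ to the solution of an elliptic interface problem. We study how far this extends when the two diffusion coefficients take opposite values on a smooth connected interface $\Gamma$, so that the estimate behind their proof is false. For smooth nonvanishing diffusion coefficients and in the absence of resonance, the answer is governed by $\int_\Gamma\mu^{-1}$, where $\mu$ is an explicit curvature function. If the integral diverges, there are data in their class for which the minimizers tend to infinity. If it converges, the convergence theorem holds for suitable zeroth-order coefficients, and for all nonresonant ones when $\mu>0$. For piecewise constant opposite coefficients, the theorem therefore always fails in the plane, and it holds in three dimensions exactly when the Gauss curvature is positive everywhere. When $\mu>0$ we also find the worst-case rate, up to a logarithm.

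**Keywords:** Elliptic interface problems; Sign-changing coefficients; Lower bounds; Convergence analysis; Neural networks.

## 1. Introduction

Physics-informed neural networks (PINNs) [1] solve a differential equation by minimizing its residuals at sample points. Their analysis usually has two steps: the sampled residuals control the continuous ones, and a stability estimate turns these into an error bound. Shin et al. [2] carried this out with a Hölder regularizer, and Bonito et al. [3] obtained optimal recovery rates for the Poisson equation.

For interface problems, Wu, Zhu, Tang and Lu [4] combined the regularizer of [2] with gradient enhancement [5] on the interface and proved convergence in piecewise $H^2$. An error analysis for randomized networks was given in [6]. The theorem of [4] states no sign condition on the diffusion coefficients $a_1,a_2$, but its proof uses the $H^2$ estimate for the interface problem. It is natural to ask for which coefficients the conclusion is true.

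Coefficients of opposite signs model negative materials. On a smooth interface the problem remains Fredholm as long as $a_1+a_2\ne0$ [7, 8]. At the *critical contrast* $a_1+a_2=0$, regularity is lost and geometry enters. Ola [9] proved solvability for strictly convex interfaces in dimension $d\ge3$. Kettunen et al. [10] and Cacciapuoti et al. [11] studied the corresponding curvature symbol and showed that regularity fails when the interface has a flat piece. Nguyen [12] gave general sufficient conditions for well-posedness in weak spaces, some involving the zeroth-order terms, and Vinoles [13] computed the loss of regularity in separable geometries. Optimization-based finite element methods for sign-changing problems are analyzed in [14, 15].

These results do not decide whether the method of [4] converges. In particular, they leave open the effect of curvature that degenerates on a small set, such as one point. For smooth coefficients, a smooth connected interface and no resonance, our contributions at critical contrast are as follows.

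- We construct data for which the minimizers blow up whenever $\int_\Gamma\mu^{-1}=\infty$, with $\mu$ defined in (2.2).
- We show that this condition is exact: if the integral is finite, the convergence theorem holds for suitable zeroth-order coefficients. For $d=2,3$ we obtain a necessary and sufficient condition that does not involve those coefficients.
- For $\mu>0$ we prove upper and lower error bounds that match up to a logarithm. We also show that neither of the highest tangential derivatives in the interface loss can be omitted.

The reduction to the interface, and its principal symbol for constant coefficients, come from [9–11]. To our knowledge the integral criterion is new, even as a statement about the differential equation.

Section 2 fixes notation and Section 3 describes the method. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6. Section 7 lists what remains open.

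## 2. Preliminaries

### 2.1. Notations

Let $d\ge2$ and $n=d-1$. We write $[r]$ for the Lipschitz constant of $r$, and $C^s_*$ for the Hölder–Zygmund spaces, so that $C^{k,1}\subset C^{k+1}_*$. On a closed hypersurface $E$, the tangential gradient $\nabla_E$ takes values in $\mathbb R^d$, and $\nabla_E^2$ means applying it twice, componentwise.

On the interface $\Gamma$, let $\Lambda=(1-\Delta_\Gamma)^{1/2}$, $\|v\|_s=\|\Lambda^sv\|_{L^2}$ and $\|v\|=\|v\|_0$. The class $\Psi^s$ consists of the pseudodifferential operators with symbols in $S^s_{1,0}$.

Fix $\theta=1/100$ and $k_j=(1+\theta)^j$ for $j\ge0$. Choose a smooth real $\omega$ supported in $[(1+\theta)^{-1},1+\theta]$ with $\sum_j\omega(t/k_j)^2=1$ for $t\ge1$, and set $\Pi_j=\omega(\Lambda/k_j)$. Then

$$
\|v\|_s^2\asymp\sum_jk_j^{2s}\|\Pi_jv\|^2,\qquad
\|\Lambda^r\Pi_jv\|_{L^\infty}\lesssim k_j^{r-s}\|v\|_{C^s_*},\qquad
\sum_jk_j\|[A,\Pi_j]v\|^2\lesssim\|v\|_{3/2}^2
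\tag{2.1}
$$

for every smooth second-order differential operator $A$. The first two relations are standard Littlewood–Paley estimates. For the third, the finite sums $\sum\pm k_j^{1/2}\Pi_j$ are bounded in $\Psi^{1/2}$ [16, Ch. XII]. Their commutators with $A$ are thus bounded in $\Psi^{3/2}$, and we average over the signs.

### 2.2. Neural networks

A *network* is a feed-forward network of any size with activation $\tanh$. We use only that networks are smooth and that they approximate any function in $C^3(\mathbb R^d)$, with its derivatives up to order three, uniformly on compact sets [17, Theorem 4.1].

### 2.3. Elliptic interface problems

Let $\Omega_1\Subset\Omega\subset\mathbb R^d$ be bounded smooth domains with $\Gamma=\partial\Omega_1$ connected. Put $\Omega_2=\Omega\setminus\overline{\Omega}_1$, and let $\mathbf n$ point out of $\Omega_1$. Let $a_i,b_i\in C^\infty(\overline\Omega_i)$ be real, with each $a_i$ strictly positive or strictly negative. For $u=(u_1,u_2)$ in $X=H^2(\Omega_1)\times H^2(\Omega_2)$, set $\mathcal L_i=-\nabla\cdot a_i\nabla+b_i$ and

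$$
\mathcal Au=\big(\mathcal L_1u_1,\ \mathcal L_2u_2,\ u_2|_{\partial\Omega},\ (u_2-u_1)|_\Gamma,\ (a_2\partial_{\mathbf n}u_2-a_1\partial_{\mathbf n}u_1)|_\Gamma\big).
$$

The problem is $\mathcal Au=F$. As in [4], the data $F=(f_1,f_2,g,\varphi,\psi)$ belong to the Banach space

$$
Y=C^{0,1}(\overline\Omega_1)\times C^{0,1}(\overline\Omega_2)\times C^{2,1}(\partial\Omega)\times C^{2,1}(\Gamma)\times C^{1,1}(\Gamma).
$$

We also use the weaker space $Z=L^2\times L^2\times H^2\times H^2\times H^1$ on the same five sets.

The contrast is *critical* if $a_1+a_2\equiv0$ on $\Gamma$, and *noncritical* if $a_1+a_2$ has no zero there. Let $\mathrm{II}$ be the second fundamental form, positive on a sphere. At critical contrast we define

$$
Q=\Big(\operatorname{tr}\mathrm{II}+\tfrac12\partial_{\mathbf n}\log|a_1|+\tfrac12\partial_{\mathbf n}\log|a_2|\Big)\mathrm{Id}-\mathrm{II},\qquad
\mu(x)=\min_{\xi\in T_x\Gamma,\ |\xi|=1}|Q_x(\xi,\xi)|.
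\tag{2.2}
$$

We identify vectors with covectors and put

$$
q(x,\xi)=\frac{Q_x(\xi,\xi)}{|\xi|^2},\qquad I=\int_\Gamma\frac{dS}{\mu}\in(0,\infty].
$$

## 3. The neural network method for interface problems

The gradient enhancement of $F$ consists of

$$
J_1F=f_1,\quad J_2F=f_2,\quad J_3F=(g,\nabla_{\partial\Omega}g,\nabla^2_{\partial\Omega}g),\quad J_4F=(\varphi,\nabla_\Gamma\varphi,\nabla_\Gamma^2\varphi),\quad J_5F=(\psi,\nabla_\Gamma\psi),
$$

defined on $(D_1,\dots,D_5)=(\Omega_1,\Omega_2,\partial\Omega,\Gamma,\Gamma)$. Given points $x_l^i\in D_l$ and positive weights $\lambda_m\to0$, the regularized loss is

$$
\mathrm{Loss}_m(u)=\sum_{l=1}^5\frac1{m_l}\sum_{i=1}^{m_l}\big|J_l(\mathcal Au-F)(x_l^i)\big|^2+\lambda_m\sum_{l=1}^5\big[J_l\mathcal Au\big]^2 .
$$

A sequence $u_m\in C^{2,1}(\overline\Omega_1)\times C^{2,1}(\overline\Omega_2)$ is *admissible* if $\mathrm{Loss}_m(u_m)=O(\lambda_m)$. In [4], $\lambda_m\asymp m^{-1/2-1/d}$, and the assumption on the hypothesis spaces says that they contain an admissible sequence. The minimizers are then admissible too. Our statements about all admissible sequences therefore apply to exact minimizers over any such spaces.

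**Remark 1.** Fixed positive weights on the five terms change only constants. We use intrinsic tangential derivatives where [4] uses charts. Theorem 4.1(a) holds for either choice, since its proof uses only the continuity of the loss with respect to $\mathcal Au\in Y$ and the presence of the undifferentiated residuals.

## 4. Main results

**Assumption 4.1 (Random sampling).** On each $D_l$ the points are independent and have a fixed density bounded above and below by positive constants. Moreover $m_1,m_2\asymp m$ and $m_3,m_4,m_5\asymp m^{(d-1)/d}$. The two samples on $\Gamma$ may coincide.

**Assumption 4.2 (No resonance).** The operator $\mathcal A$ is injective on $X$, and the homogeneous Dirichlet problem for each $\mathcal L_i$ in $\Omega_i$ has only the zero solution.

Assumption 4.1 is in force throughout. We say that **property (C)** holds if, for every $F\in Y$:

- the problem has a unique solution $u^*\in X$;
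- admissible sequences of networks exist;
- almost surely, every admissible sequence converges to $u^*$ in $X$.

This is the conclusion of [4, Theorem 4.1], together with the attainability of its hypothesis.

**Theorem 4.1.** *Suppose the contrast is critical.*

*(a) If $I=\infty$ and Assumption 4.2 holds, then (C) fails in both of the following ways.*

- *(a1) For every $F\in Y$, every sample and every $\eta>0$, the pairs of networks whose loss is within $\eta$ of the infimum over all pairs of networks form an unbounded subset of $X$.*
- *(a2) There is $F\in Y$ for which admissible sequences of networks exist but the problem has no solution in $X$. Almost surely, every admissible sequence satisfies $\|u_m\|_X\to\infty$.*

*(b) If $\min\mu>0$ and Assumption 4.2 holds, then (C) holds.*

*(c) If $I<\infty$, then Assumption 4.2 and (C) hold with the zeroth-order coefficients $b_1-\beta a_1$, $b_2+\beta a_2$, for all but countably many $\beta$ in some half-line.*

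Thus, for given $\Gamma,a_1,a_2$, nonresonant zeroth-order coefficients with property (C) exist **if and only if** $\int_\Gamma\mu^{-1}<\infty$. The proof of (b) also covers noncritical contrast, where the classical estimate is available.

**Corollary 4.2.** *Let $d\in\{2,3\}$, let the contrast be critical, and let Assumption 4.2 hold. Then (C) holds if $Q$ is definite at every point of $\Gamma$. Otherwise (a1) and (a2) hold.*

**Theorem 4.3.** *Suppose the contrast is critical, $\min\mu>0$, and Assumption 4.2 holds.*

*(a) Fix $M>0$. Almost surely, for all large $m$, the conditions $\|F\|_Y\le M$ and $\mathrm{Loss}_m(u)\le M\lambda_m$ imply*

$$
\|u-u^*\|_X\le C_M\Big(\lambda_m^{1/6}+m^{-1/(2d)}\sqrt{\log m}\Big).
$$

*(b) If $\lambda_m\ge m^{-3/d}$ and $F=0$, there is a sequence of networks that is almost surely admissible and satisfies $\|u_m-u^*\|_X\ge c\lambda_m^{1/6}$ for large $m$.*

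*(c) For any $N\ge1$ points of $\Gamma$ there is $F=(0,0,0,0,\psi)$, with $\|F\|_Y\le1$ and $\psi$ smooth and zero near these points, such that $\|u^*\|_X\ge cN^{-1/(2(d-1))}$.*

Values and derivatives at the points in (c) cannot distinguish $F$ from $-F$. With $N\asymp m^{(d-1)/d}$, no method using these samples has a worst-case error of smaller order than $m^{-1/(2d)}$.

In [4, Remark 1], gradient enhancement is presented as a tool for the analysis. At critical contrast it is needed.

**Proposition 4.4.** *Suppose the contrast is critical and Assumption 4.2 holds. If $\nabla_\Gamma\psi$ is removed from $J_5$, or $\nabla_\Gamma^2\varphi$ from $J_4$, in both parts of the loss, then (a1) holds for every interface.*

## 5. Examples

Assumption 4.2 is understood in the first three examples.

### 5.1. An interface problem with constant coefficients

Let $a_1=-a_2$ be constant. For $d=2$ we have $Q=0$, so (C) fails for every curve. For $d=3$ the eigenvalues of $Q$ are the principal curvatures, so (C) holds exactly when the Gauss curvature is positive everywhere. On such a surface, the weight $\lambda_m\asymp m^{-5/6}$ of [4] gives admissible sequences the exact worst-case rate $m^{-5/36}$. The choice $\lambda_m=m^{-1}$ gives $m^{-1/6}$ up to a logarithm, which is optimal.

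### 5.2. A convex interface with two flat points

Keep $a_1=-a_2$ constant and let $\Gamma=\{|x'|^4+x_d^2=1\}$, with $x'\in\mathbb R^{d-1}$ and $d\ge3$. The principal curvatures are positive away from the poles and comparable to $|x'|^2$ near them. Hence $\mu\asymp|x'|^2$, and $I<\infty$ exactly when $d\ge4$. In $\mathbb R^3$ the two poles destroy (C) for all zeroth-order coefficients. In $\mathbb R^4$ property (C) holds for suitable ones.

### 5.3. A planar problem with variable coefficients

For $d=2$ and critical contrast, $Q=(\partial_{\mathbf n}a_2-\partial_{\mathbf n}a_1)/(2a_2)$. Thus (C) holds exactly when the two normal derivatives differ at every point of $\Gamma$.

### 5.4. A problem with a vanishing coefficient

The experiment in [4, Section 5.5] has $d=2$, $0\in\Omega_1$, $a_1=x_1x_2$ and $b_1=-1$. It lies outside our assumptions, but (a1) holds there too. Take $0\ne\chi\in C_c^\infty(\{1<|x|<2\})$ and $w=\sum_{j=j_0}^N2^{-j}\chi(2^jx)$, with $j_0$ large. The supports are disjoint and $\mathcal L_1$ commutes with dilations, so $\|\mathcal A(w,0)\|_Y$ is bounded independently of $N$. On the other hand, $\|w\|_{H^2}^2\gtrsim N-j_0$. The proof of (a1) below now applies.

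## 6. Proofs

We begin with the passage from samples to norms, which is a space-filling argument as in [2, 4].

**Lemma 6.1.** *Let $h_m=C_0m^{-1/d}\log m$ with $C_0$ large. Almost surely, for all large $m$, every Lipschitz function $r$ on $D_l$ satisfies*

$$
\big\|(|r|-2h_m[r])_+\big\|_{L^2(D_l)}^2\lesssim\frac1{m_l}\sum_i|r(x_l^i)|^2 .
\tag{6.1}
$$

*Consequently, if $\|F\|_Y\le M$ and $\mathrm{Loss}_m(u)\le M\lambda_m$, then*

$$
\|\mathcal Au-F\|_Y\le C_M,\qquad \|\mathcal Au-F\|_Z\le C_M(\lambda_m^{1/2}+h_m).
\tag{6.2}
$$

*Proof.* The Voronoi cells $V$ of a maximal $h_m$-separated subset of $D_l$ have diameter at most $2h_m$ and measure $|V|\gtrsim h_m^{\dim D_l}$. There are $O(m)$ cells, and the expected number of points in each is at least $cm_l|V|\ge c'C_0\log m$. By the Chernoff bound and the Borel–Cantelli lemma, eventually every cell contains at least $cm_l|V|/2$ points.

On $V$ we have $|r|-2h_m[r]\le\min_{x_l^i\in V}|r(x_l^i)|$. Taking positive parts, squaring and summing over the cells gives (6.1). For $r=J_l(\mathcal Au-F)$, the loss bounds $[r]$ by $C_M$ and the empirical mean of $|r|^2$ by $M\lambda_m$. This bounds $\sup|r|$, and (6.2) follows. ∎

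Next we reduce the problem to $\Gamma$, under Assumption 4.2. Let $Kv=(K_1v,K_2v)$ solve $\mathcal L_iK_iv=0$, with $K_iv=v$ on $\Gamma$ and $K_2v=0$ on $\partial\Omega$. Elliptic regularity and the trace theorem give $\|Kv\|_X\asymp\|v\|_{3/2}$. Put

$$
\mathcal N_iv=\partial_{\mathbf n}K_iv,\qquad T=a_1^{-1}(a_2\mathcal N_2-a_1\mathcal N_1),\qquad\text{so that}\quad\mathcal AKv=(0,0,0,0,a_1Tv).
$$

In particular, $T$ is injective on $H^{3/2}$. Let $z=z(F)$ solve $\mathcal L_iz_i=f_i$, with $z_1=-\varphi$ and $z_2=0$ on $\Gamma$, and $z_2=g$ on $\partial\Omega$. Define

$$
G(F)=a_1^{-1}(\psi-a_2\partial_{\mathbf n}z_2+a_1\partial_{\mathbf n}z_1).
$$

**Lemma 6.2.** *For $F\in Y$, a pair $u\in X$ solves $\mathcal Au=F$ if and only if $u=z(F)+Kv$ with $v\in H^{3/2}$ and $Tv=G(F)$. Moreover,*

$$
\|z(F)\|_X+\|G(F)\|_{1/2}\lesssim\|F\|_Z,\qquad\|G(F)\|_{C^2_*}\lesssim\|F\|_Y,
\tag{6.3}
$$

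$$
\|G(0,0,g,\varphi,\psi)\|_1\lesssim\|F\|_Z,\qquad\|G(f_1,f_2,0,0,0)\|_{C^{5/4}_*}\lesssim\sum_i\|f_i\|_{C^{0,1/4}}.
\tag{6.4}
$$

*Proof.* The equivalence follows by taking $v=u_2|_\Gamma$. For a uniquely solvable smooth Dirichlet problem, the solution operator maps $H^s\times H^{s+3/2}$ to $H^{s+2}$ for $s\ge0$, and $C^s_*\times C^{s+2}_*$ to $C^{s+2}_*$ for $s>0$ [18, Section 4.3]. Use the first statement with $s=0,\frac12$ and the second with $s=1,\frac14$, and take normal derivatives. ∎

**Lemma 6.3.** *At noncritical contrast, $T$ is elliptic of order one with real principal symbol. At critical contrast, $T$ is a classical operator of order zero with principal symbol $q$. In the latter case, let $T_\beta$ correspond to $b_1-\beta a_1$, $b_2+\beta a_2$. For nonresonant $\beta$,*

$$
T_\beta-T_*-\beta\Lambda^{-1}\in\Psi^{-2},
$$

*where $T_*\in\Psi^0$ is independent of $\beta$.*

*Proof.* We use the factorization method of [19]. Let $t$ be the signed distance to $\Gamma$, positive in $\Omega_2$, and write the Euclidean metric as $dt^2+\gamma_t$. On either side,

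$$
-a^{-1}\mathcal L=\partial_t^2+c\,\partial_t-M_t-b/a,\qquad c=\partial_t\log\big(|a|\sqrt{\det\gamma_t}\big),\qquad M_t=-|a|^{-1}\operatorname{div}_{\gamma_t}|a|\nabla_{\gamma_t}.
$$

Modulo smoothing operators, $\mathcal N_i$ is the value at $t=0$ of the classical solution of

$$
\mathcal N^2+\partial_t\mathcal N+c\,\mathcal N=M_t+b/a
$$

with symbol $e_i|\xi|+\sigma_0+\sigma_{-1}+\cdots$, where $e_1=1$ and $e_2=-1$. Thus $T$ has first-order symbol $-(a_1+a_2)|\xi|/a_1$.

Write the symbol of $M_t$ as $|\xi|^2+\ell(x,\xi)$, with $\ell$ linear in $\xi$. The terms of degree one give

$$
\sigma_0=-\tfrac12\big(\partial_t\log|\xi|+c\big)+e_i\,\frac{\ell-\partial_\xi|\xi|\cdot D_x|\xi|}{2|\xi|}.
$$

At critical contrast, $T=-(\mathcal N_1+\mathcal N_2)$ and $M_0$ is the same on both sides, so the last terms cancel. At $t=0$ we have $\partial_t\log|\xi|=-\mathrm{II}(\xi,\xi)/|\xi|^2$ and $c=\operatorname{tr}\mathrm{II}+\partial_{\mathbf n}\log|a_i|$. Hence the principal symbol of $T$ is $q$.

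The terms of degree zero show that $b_i$ first enters in $\sigma_{-1}$, through the summand $e_ib_i/(2a_i|\xi|)$. The change of coefficients therefore adds $-\beta/(2|\xi|)$ to $\sigma_{-1}$ on each side. ∎

**Lemma 6.4.** *At least one of the following holds:*

1. *$Q_x$ is indefinite at some point;*
2. *$Q$ vanishes on a piece of a smooth hypersurface of $\Gamma$ (a point if $n=1$);*
3. *$|dq|\le C|q|^{1/2}$ on the unit sphere bundle, and $\sqrt{|q|}$ and $\sqrt\mu$ are Lipschitz.*

*If $I<\infty$, then $q$ does not change sign and alternative 3 holds.*

*Proof.* Suppose first that $dq=0$ at every zero of $q$. Along each unit-speed geodesic of the sphere bundle, $|q|$ has derivative $\operatorname{sign}(q)q'$. This derivative is uniformly Lipschitz, because $q'$ vanishes somewhere between any two points at which $q$ has different signs. Thus $0\le|q|(0)+s|q|'(0)+Cs^2$ for all real $s$. This gives Glaeser's inequality $|dq|^2\lesssim|q|$. Hence $\sqrt{|q|}$ is Lipschitz, and so is its minimum $\sqrt\mu$ over the fibres. In particular, alternative 3 holds whenever $q$ has one sign.

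Now suppose alternatives 1 and 2 fail. Every $Q_x$ is semidefinite, so $|q|\le|\operatorname{tr}Q|$. Let $q(x,\xi)=0$. If $\operatorname{tr}Q_x\ne0$, then $q$ has one sign nearby, and $dq=0$. If $\operatorname{tr}Q_x=0$, then $d\operatorname{tr}Q=0$ at $x$, since otherwise alternative 2 would hold on $\{\operatorname{tr}Q=0\}$. So $q$ vanishes to second order, and again $dq=0$. This proves alternative 3.

Finally, suppose $q$ changes sign. In alternative 1, $\mu=0$ on an open set. Otherwise $\operatorname{tr}Q$ takes both signs. As $\Gamma$ is connected, a thin tube of parallel arcs joins $\{\operatorname{tr}Q>0\}$ to $\{\operatorname{tr}Q<0\}$. Each arc contains a zero of the Lipschitz function $\mu$, so the integral of $1/\mu$ along it diverges. In both cases $I=\infty$. ∎

The lower bound uses sums of wave packets. Fix a real $0\ne\chi\in C_c^\infty(\mathbb R^n)$. A *packet* of width $\delta$ and frequency $k$ is

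$$
w(x)=\chi(S^{-1}(x-y))\,e^{ix\cdot\xi},\qquad\|S^{-1}\|\le\delta^{-1},\quad k=|\xi|\ge1,\quad k\delta\ge1.
$$

Complex functions are harmless, since $\mathcal A$ and $T$ are real and we may pass to real or imaginary parts.

**Lemma 6.5.** *A packet satisfies $\|w\|_{H^{3/2}}\ge k^{3/2}\|w\|_{L^2}$. If $p\in S^s_{1,0}$, $s\ge0$, and $N\ge\max(s,1)$ is an integer, then*

$$
|p(x,D)w|\lesssim\mathbf 1_{\operatorname{supp}w}(x)\sum_{|\alpha|<N}\delta^{-|\alpha|}|\partial_\xi^\alpha p(x,\xi)|+k^s(k\delta)^{-N}.
\tag{6.5}
$$

*Proof.* Since $\chi$ is real, $|\nabla w|\ge k|w|$. The first claim then follows from $\|w\|_{H^1}\le\|w\|_{L^2}^{1/3}\|w\|_{H^{3/2}}^{2/3}$. For the second, write

$$
e^{-ix\cdot\xi}p(x,D)w=(2\pi)^{-n}\int e^{iS^{-1}(x-y)\cdot\zeta}\,p(x,\xi+S^{-\top}\zeta)\,\widehat\chi(\zeta)\,d\zeta .
$$

The Taylor polynomial of $p(x,\xi+\eta)$ of degree $N-1$ in $\eta$ produces the sum in (6.5). Its remainder is $O(k^{s-N}|\eta|^N)$. For $|\eta|\le k/2$ this is Taylor's theorem. For $|\eta|>k/2$ it follows by bounding each term separately, using $N\ge s\ge0$. Integration against $|\widehat\chi|$ completes the proof. ∎

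In particular, in a fixed chart of $\Gamma$, the packet $w_k=\chi(x)e^{ikx_1}$ satisfies

$$
\|w_k\|_{3/2}\gtrsim k^{3/2},\qquad\|Pw_k\|_{L^\infty}\lesssim k^s\quad(P\in\Psi^s,\ s\ge0).
\tag{6.6}
$$

**Lemma 6.6.** *At critical contrast, if $I=\infty$, there are smooth functions $v$ with $\|Tv\|_{C^2}$ bounded and $\|v\|_{3/2}$ arbitrarily large.*

*Proof.* All functions below are uniformly bounded and supported in a fixed compact part of a chart. By pseudolocality, we may replace $T$ by its localization to that chart at the cost of a bounded error in $C^2$. For $|\nu|\le2$, the operator $\partial^\nu T$ then has symbol $p=(i\xi)^\nu q+p'$ near the supports, with $p'\in S^1$. We treat the three alternatives of Lemma 6.4.

*Alternative 1.* Choose $\xi_0$ with $Q_{x_0}(\xi_0,\xi_0)=0$ and $Q_{x_0}\xi_0\ne0$. The method of characteristics gives a local solution of $Q(d\Phi,d\Phi)=0$ with $d\Phi(x_0)=\xi_0$. Taking $\Phi$ as the first coordinate, we have $q(x,dx_1)=0$ throughout the chart. For $v=k^{-1}w_k$, estimate (6.5) with $s=N=2$ gives $\|Tv\|_{C^2}\lesssim1$, while $\|v\|_{3/2}\gtrsim k^{1/2}$.

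In the other two cases we construct finitely many $v_j$ with disjoint supports such that

$$
|\partial^\nu Tv_j|\lesssim\mathbf 1_{\operatorname{supp}v_j}+\epsilon_j\quad(|\nu|\le2),\qquad\sum_j\epsilon_j\lesssim1,
\tag{6.7}
$$

and $\sum_j\|v_j\|_{3/2}^2$ is arbitrarily large. This suffices: for $v=\sum\pm v_j$, the norm $\|Tv\|_{C^2}$ is bounded for every choice of signs, and the average of $\|v\|_{3/2}^2$ over the signs is $\sum_j\|v_j\|_{3/2}^2$.

*Alternative 2.* Choose coordinates in which $Q=0$ on $\{x_1=0\}$. Then $T=T_1x_1+T_2$ with $T_1\in\Psi^0$ and $T_2\in\Psi^{-1}$. Let $\chi$ be supported where $1<x_1<2$ and $|x'|$ is small. For $j_0\le j\le j_1$, with $j_0$ fixed and large, set

$$
\delta_j=2^{-j},\qquad\kappa_j=j2^j,\qquad v_j=(\delta_j\kappa_j^2)^{-1}\chi(x_1/\delta_j,x')e^{i\kappa_jx_1}.
$$

Multiplying $v_j$ by $x_1$ contributes a factor $\delta_j$ and replaces the profile by $x_1\chi$. Apply (6.5) with $N=2$ to $\partial^\nu T_1$ and $\partial^\nu T_2$. Since $\kappa_j\delta_j=j$, we get

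$$
|\partial^\nu Tv_j|\lesssim\frac{\delta_j\kappa_j^2+\kappa_j}{\delta_j\kappa_j^2}\big(\mathbf 1_{\operatorname{supp}v_j}+j^{-2}\big),
$$

which is (6.7). Also $\|v_j\|_{3/2}^2\gtrsim\kappa_j^3\delta_j(\delta_j\kappa_j^2)^{-2}=1/j$. Let $j_1\to\infty$.

*Alternative 3.* Choose a coordinate ball $U$, relatively compact in its chart, with $\int_U\mu^{-1}=\infty$. For $0<\varepsilon<1$ put $r(x)=c(\mu(x)+\varepsilon)^{1/2}$. Fix $c$, independently of $\varepsilon$, so small that $r\le1$, $[r]\le1/10$, and the balls $B(x,r(x))$, $x\in U$, stay in a compact part of the chart.

Take a maximal disjoint family $B_j=B(y_j,r_j)$ of these balls; it is finite. For $x\in U$, the ball $B(x,r(x))$ meets some $B_j$, and then $r(x)\asymp r_j$ and $|x-y_j|\le3r_j$. Therefore

$$
\sum_jr_j^n\lesssim1,\qquad\sum_jr_j^{n-2}\gtrsim\int_U\frac{dx}{\mu+\varepsilon}.
\tag{6.8}
$$

Choose $\xi_j$ of length $\kappa_j=r_j^{-2}$ with $|q(y_j,\xi_j)|=\mu(y_j)$. With $\chi$ supported in the open unit ball, set

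$$
v_j=r_j^2\,\chi\big((x-y_j)/r_j\big)e^{ix\cdot\xi_j}.
$$

On $B_j$, alternative 3 gives $|q(x,\xi_j)|\lesssim r_j^2$ and $|\partial_\xi q(x,\xi_j)|\lesssim r_j/\kappa_j$. Hence $r_j^{-|\alpha|}|\partial_\xi^\alpha p(x,\xi_j)|$ is bounded by a constant times

$$
\kappa_j^2r_j^2+\kappa_j\quad(\alpha=0),\qquad r_j^{-1}(\kappa_jr_j+1)\quad(|\alpha|=1),\qquad\kappa_j^2r_j^{|\alpha|}\quad(|\alpha|\ge2).
$$

Each of these is $O(r_j^{-2})$. Thus (6.5) with $s=2$ and $N=n+2$ gives (6.7) with $\epsilon_j=r_j^n$. Finally, $\|v_j\|_{3/2}^2\gtrsim\kappa_j^3r_j^{4+n}=r_j^{n-2}$. By (6.8), the sum of these quantities tends to infinity as $\varepsilon\to0$. ∎

We turn to the converse. The same integral now arises from weighted estimates on the frequency blocks.

**Lemma 6.7.** *Let Assumption 4.2 hold. Suppose that the contrast is noncritical, or that it is critical and $\min\mu>0$. Then:*

- *(S1) for every smooth $G$ there is $v\in H^{d+3}(\Gamma)$ with $Tv=G$;*
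- *(S2) if $v_l\in H^{3/2}$, and $Tv_l$ is bounded in $C^2_*$ and tends to zero in $L^2$, then $\|v_l\|_{3/2}\to0$.*

*If the contrast is critical and $I<\infty$, the same conclusions hold for $T_\beta$ for every nonresonant $\beta$ in a half-line.*

*Proof.* Since $C^2_*\subset H^{7/4}$, the hypotheses of (S2) imply $\|Tv_l\|_{3/2}\to0$. In the first two cases, $T$ is elliptic of order one or zero with real principal symbol, so its index is zero. Its kernel is smooth, hence trivial. Thus $T^{-1}$ is bounded on every $H^s$, which proves (S1) and (S2).

Let $I<\infty$. By Lemma 6.4, $\sqrt\mu$ is Lipschitz and $Q$ has one sign. Replacing $(T,Q,\beta)$ by $(-T,-Q,-\beta)$ if necessary, we assume $Q\ge\mu\,\mathrm{Id}$. Lemma 6.3 gives

$$
P:=\Lambda^2T_\beta=A+\beta\Lambda+E+E_\beta,\qquad A=-\operatorname{div}_\Gamma(Q\nabla_\Gamma),
$$

where $E\in\Psi^1$ is independent of $\beta$ and $E_\beta\in\Psi^0$. We take $\beta\ge10$ large. Constants written $C$ do not depend on $\beta$.

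*Step 1: solvability.* We use elliptic regularization. Let $-\frac32\le s\le d+3$ and $\sigma=s+\frac12$. Since $A\ge0$ and $\Lambda^\sigma A\Lambda^{-\sigma}-A\in\Psi^1$, smooth $v$ satisfy

$$
\operatorname{Re}(\Lambda^\sigma Pv,\Lambda^\sigma v)\ge(\beta-C)\|v\|_{s+1}^2-C_\beta\|v\|_\sigma^2 .
$$

For $\beta\ge C+1$ and $\tau\ge C_\beta$, it follows by density that

$$
\|v\|_{s+1}\le\|(P+\tau+\eta\Lambda^2)v\|_s\qquad(v\in H^{s+2},\ \eta\ge0).
$$

In particular, $P+\tau$ is injective on $H^{1/2}$. For $\eta>0$ the operator $P+\tau+\eta\Lambda^2$ is elliptic of index zero and injective, hence invertible. Weak limits as $\eta\to0$ give a bounded inverse $R=(P+\tau)^{-1}:H^s\to H^{s+1}$ for $-\frac12\le s\le d+3$.

For $-\frac12\le s\le d+2$ and $h\in H^s$, the equation $Pv=h$ for $v\in H^{s+1}$ is equivalent to $v-\tau Rv=Rh$. The operator $R$ is compact on $H^{s+1}$. A solution of $v=\tau Rv$ lies in $H^{3/2}$ and vanishes by nonresonance. By the Fredholm alternative, $P^{-1}:H^s\to H^{s+1}$ is bounded. The case $s=d+2$ gives (S1), and $s=-\frac12$ gives

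$$
\|v\|_{1/2}\le C_\beta\|T_\beta v\|_{3/2}\qquad(v\in H^{1/2}).
\tag{6.9}
$$

*Step 2: a weighted inequality.* For $0<\varepsilon\le1$ put $Q_\varepsilon=Q+\varepsilon\,\mathrm{Id}$, $A_\varepsilon=A-\varepsilon\Delta_\Gamma$ and $W=(\mu+\varepsilon)^{1/2}$. Then $Q_\varepsilon\ge W^2\,\mathrm{Id}$ and $|\nabla_\Gamma W|\le C$. For smooth real $w$, integration by parts and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
(A_\varepsilon w,W^{-2}w)
&=\int\frac{Q_\varepsilon(\nabla_\Gamma w,\nabla_\Gamma w)}{W^2}-2\int\frac{w\,Q_\varepsilon(\nabla_\Gamma w,\nabla_\Gamma W)}{W^3}\\
&\ge\frac12\int\frac{Q_\varepsilon(\nabla_\Gamma w,\nabla_\Gamma w)}{W^2}-C\int\frac{w^2}{W^4}
\ \ge\ \frac12\|\nabla_\Gamma w\|^2-C\varepsilon^{-2}\|w\|^2 .
\end{aligned}
$$

Let $v\in H^{3/2}$ be real with $T_\beta v\in C^2_*$. For $k_j\ge\beta$, take $w=\Pi_jv$ and $\varepsilon=\beta/k_j$. Then $\|\nabla_\Gamma w\|^2\ge k_j^2\|w\|^2/2$, and for $\beta^2\ge8C$ we obtain

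$$
k_j^2\|\Pi_jv\|\le8\,\big\|(\mu+\beta/k_j)^{-1}A_\varepsilon\Pi_jv\big\|.
\tag{6.10}
$$

*Step 3: summation.* We have the identity

$$
A_\varepsilon\Pi_jv=\Pi_jPv+[A,\Pi_j]v-\Pi_j(E+E_\beta)v+\beta\Big(\frac{\Lambda^2-1}{k_j}-\Lambda\Big)\Pi_jv .
$$

By the spectral theorem, the last term has norm at most $3\theta\beta k_j\|\Pi_jv\|$. As $(\mu+\beta/k_j)^{-1}\le k_j/\beta$, it contributes at most $24\theta k_j^2\|\Pi_jv\|$ to the right side of (6.10), and can be absorbed. Put

$$
c_j=\frac1{k_j}\int_\Gamma\frac{dS}{(\mu+1/k_j)^2}.
$$

Then

$$
k_j^{3/2}\|\Pi_jv\|\le16\,c_j^{1/2}\|\Pi_jPv\|_{L^\infty}+\frac{16}{\beta}k_j^{1/2}\big(\|[A,\Pi_j]v\|+\|\Pi_j(E+E_\beta)v\|\big).
$$

Square and sum, using (2.1), and bound the blocks with $k_j<\beta$ by $C_\beta\|v\|_{1/2}$. This yields

$$
\|v\|_{3/2}^2\le C\sum_jc_j\|\Pi_jPv\|_{L^\infty}^2+C\beta^{-2}\|v\|_{3/2}^2+C_\beta\|v\|_{1/2}^2 .
$$

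For large $\beta$, absorption and (6.9) give

$$
\|v\|_{3/2}^2\le C\sum_jc_j\|\Lambda^2\Pi_jT_\beta v\|_{L^\infty}^2+C_\beta\|T_\beta v\|_{3/2}^2 .
\tag{6.11}
$$

The weights are summable, because

$$
\sum_jc_j\le\int_\Gamma\Big(\sum_{k_j\le1/\mu}k_j+\sum_{k_j>1/\mu}\frac1{k_j\mu^2}\Big)dS\lesssim\int_\Gamma\frac{dS}\mu<\infty .
$$

Under the hypotheses of (S2), the quantities $\|\Lambda^2\Pi_jT_\beta v_l\|_{L^\infty}$ are uniformly bounded by (2.1). They tend to zero for each $j$, since $\Pi_j$ is smoothing. Dominated convergence in (6.11) proves (S2). ∎

We can now prove the results of Section 4.

**Proof of Theorem 4.1.** (a) Taking $w=Kv$ in Lemma 6.6 and rescaling, we find smooth real pairs with

$$
\|\mathcal Aw_l\|_Y\to0,\qquad\|w_l\|_X\to\infty .
\tag{6.12}
$$

The loss is a continuous function of $\mathcal Au\in Y$, and $\mathcal A:C^3\times C^3\to Y$ is bounded. Choose networks $u$ with loss within $\eta/2$ of the infimum, and approximate $u+w_l$ in $C^3$ by networks. This proves (a1).

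Let $Y_0$ be the closure in $Y$ of the images of smooth pairs under $\mathcal A$. If every $F\in Y_0$ had a solution in $X$, the closed graph theorem would make $\mathcal A^{-1}:Y_0\to X$ bounded, contrary to (6.12). Fix $F\in Y_0$ with no solution in $X$. There are networks $\hat u_m$ with $\|\mathcal A\hat u_m-F\|_Y^2\le\lambda_m$, and they form an admissible sequence. By (6.2), almost surely every admissible sequence satisfies $\mathcal Au_m\to F$ in $Z$. If a subsequence were bounded in $X$, a weak limit point would solve $\mathcal Au=F$. This proves (a2).

(b), (c) First, only countably many $\beta$ are resonant. Indeed, the weight equal to $-a_1$ in $\Omega_1$ and $a_2$ in $\Omega_2$ has one sign. By Green's formula, homogeneous solutions for different $\beta$ are orthogonal in the separable space $L^2(\Omega;|a|\,dx)$. The same argument applies to the two Dirichlet problems.

It remains to derive (C) from (S1) and (S2). Lemma 6.2 and (S2) give the implication

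$$
w_l\in X,\quad\sup_l\|\mathcal Aw_l\|_Y<\infty,\quad\|\mathcal Aw_l\|_Z\to0\quad\Longrightarrow\quad\|w_l\|_X\to0 .
\tag{6.13}
$$

Given $F\in Y$, mollification produces smooth $F_l$, bounded in $Y$, whose gradient enhancements converge uniformly to that of $F$. By (S1), elliptic regularity and Sobolev embedding, $\mathcal Au^l=F_l$ has a solution in $C^3\times C^3$. Applying (6.13) to differences shows that $(u^l)$ is Cauchy in $X$. Its limit $u^*$ solves the problem and is unique by Assumption 4.2. Choosing $l=l(m)$ large and approximating $u^l$ in $C^3$ gives an admissible sequence of networks. Finally, for any admissible sequence, (6.2) and (6.13) applied to $u_m-u^*$ give convergence. ∎

**Proof of Corollary 4.2.** If $Q$ is everywhere definite, then $\min\mu>0$. Otherwise $\mu(x_0)=0$ at some point. If $I$ were finite, Lemma 6.4 would give $\mu(x)\lesssim|x-x_0|^2$, which forces $I=\infty$ when $n\le2$. So $I=\infty$, and Theorem 4.1 applies in both cases. ∎

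**Proof of Theorem 4.3.** (a) Put $r=\mathcal Au-F$, $\delta=\lambda_m^{1/2}$ and $h=h_m$. Truncate each interior component of $r$ at the levels $\pm C_Mh$. By (6.1), this writes it as a function of $L^2$ norm $O(\delta)$ plus a function of size $O(h)$ with bounded Lipschitz constant. The latter has $C^{0,1/4}$ norm $O(h^{3/4})$. From (2.1) and (6.2)–(6.4) we obtain

$$
k_j^{3/2}\|\Pi_jG(r)\|\lesssim\min\Big\{k_j^{-1/2},\ k_j\delta+k_j^{1/4}h^{3/4}+k_j^{1/2}(\delta+h)\Big\}.
$$

Let $\rho=\delta^{2/3}+h$, which is less than one for large $m$. Use the first bound for $k_j>1/\rho$ and the second otherwise. Summing the geometric series gives $\|G(r)\|_{3/2}\lesssim\rho^{1/2}$. Since $T^{-1}$ is bounded on $H^{3/2}$, Lemma 6.2 yields

$$
\|u-u^*\|_X\lesssim\|r\|_Z+\|G(r)\|_{3/2}\lesssim\delta^{1/3}+h^{1/2}.
$$

(b) Let $k=\lambda_m^{-1/3}\le m^{1/d}$ and $v=k^{-2}w_k$. In the coordinates $(t,x)$ of Lemma 6.3, define $y=t\,\zeta(kt)\,Tv(x)$ in $\Omega_2$, where $\zeta$ is a cutoff equal to one near zero. Put $w=Kv+(0,y)$. The flux jump of $w$ is $(a_1+a_2)Tv=0$, so for large $m$,

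$$
\mathcal Aw=(0,\mathcal L_2y,0,0,0).
$$

By (6.6), the derivatives of $y$ of order $j$ are $O(k^{j-3})$. Thus $\mathcal L_2y$ has size $O(1/k)$, has bounded Lipschitz constant, and is supported in a layer of width $O(1/k)$. Since $m/k\ge\sqrt m$, the Chernoff bound and the Borel–Cantelli lemma show that almost surely the layer contains $O(m/k)$ sample points. Hence $\mathrm{Loss}_m(w)\lesssim k^{-3}+\lambda_m\lesssim\lambda_m$, whereas

$$
\|w\|_X\gtrsim\|v\|_{3/2}\gtrsim k^{-1/2}=\lambda_m^{1/6}.
$$

Take the real or imaginary part and approximate it in $C^3$ by networks.

(c) Divide a coordinate cube into at least $2N$ cubes of side $h\asymp N^{-1/n}$. Choose $N$ of them whose interiors contain none of the given points. In each, place a bump $ch^2\chi((x-y_j)/h)$ with compact support in the interior, and let $\psi$ be their sum. For small $c$ we have $\|F\|_Y\le1$, $\|\psi\|\asymp h^2$ and $\|\psi\|_1\gtrsim h$. Interpolation gives $\|\psi\|_{3/2}\gtrsim h^{1/2}$. The solution is $u^*=Kv$ with $a_1Tv=\psi$, and $T$ has order zero. Therefore $\|u^*\|_X\gtrsim\|v\|_{3/2}\gtrsim h^{1/2}$. ∎

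**Proof of Proposition 4.4.** As in the proof of (a1), it suffices to establish (6.12) with the correspondingly weakened norm of $Y$.

If $\nabla_\Gamma\psi$ is removed, the flux jump is measured in $C^{0,1}$. By (6.6), $w=Kw_k$ has data of norm $O(k)$, while $\|w\|_X\gtrsim k^{3/2}$.

If $\nabla_\Gamma^2\varphi$ is removed, the jump is measured in $C^{1,1}$. Let $B\in\Psi^{-1}$ be a parametrix of $\mathcal N_2$, and take $w=(K_1w_k,\,K_2(w_k+BTw_k))$. Its jump $BTw_k$ is $O(k)$ in $C^2$. Its flux jump $a_2(\mathcal N_2B-1)Tw_k$ is bounded in $C^2$, because $\mathcal N_2B-1$ is smoothing. Again $\|w\|_X\gtrsim k^{3/2}$.

In both cases, multiply by $k^{-5/4}$ and let $k\to\infty$. ∎

## 7. Summary

At critical contrast, and without resonance, the convergence theorem of [4] can hold for some zeroth-order coefficients exactly when $\int_\Gamma\mu^{-1}<\infty$. In dimensions two and three it holds exactly when $Q$ is definite everywhere, so a single degenerate point can make the minimizers blow up.

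Three questions remain open here. For $d\ge4$, when $\mu$ has zeros but $1/\mu$ is integrable, we have proved convergence only for the zeroth-order coefficients in Theorem 4.1(c). We have not treated the case in which $a_1+a_2$ vanishes on only part of $\Gamma$. Finally, as in [4], neither the size of the networks nor the optimization error is quantified.
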